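# Monotone Variational-Like Inequalities Can Be Polynomially Harder Than Their Affine Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\eta$-monotone variational-like inequalities with a Lipschitz operator in an infinite-dimensional Hilbert space. The kernel $\eta$ is skew, Lipschitz and strongly monotone, with condition number $\kappa=1/\sin\theta$, but it need not be additive. For unconstrained problems with an affine operator, the best deterministic methods use $\epsilon^{-\pi/(2\theta)+o(1)}$ evaluations to reach residual $\epsilon$. Our main result is that, for every $\kappa>\sqrt2$, nonlinear operators require a strictly larger exponent. A recursive form of the auxiliary principle shows that the nonlinear exponent is less than $1.147$ times the affine one. Its exact value is not determined.

*Mathematics subject classification:* 49J40, 47H05, 90C60.

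*Key words and phrases:* Variational-like inequalities, auxiliary principle, merit functions, lower complexity bounds.

## 1. Introduction

Variational-like inequalities, studied by Parida and Sen [11], arise when the difference $v-u$ in a variational inequality is replaced by a kernel $\eta(v,u)$. Building on Zhu and Marcotte [19], Noor [10] proposed an iterative method and a merit function for them. His analysis uses the additivity condition $\eta(u,v)=\eta(u,z)+\eta(z,v)$. This condition means that $\eta(u,v)=g(u)-g(v)$, so for bijective $g$ an $\eta$-monotone problem is a monotone problem in other coordinates. The $\eta$-proximal methods of [3,7] avoid additivity, but restrict the constants so as to obtain a contraction. It is natural to ask what it costs to solve an $\eta$-monotone problem with neither restriction.

For monotone Lipschitz equations the optimal residual rate is known [17], and affine operators already force it. For nonexpansive fixed point problems, the worst case is affine even at the level of the exact constant [12]. Methods are also available when monotonicity is relaxed to a fixed quadratic inequality [1,5]. For linear equations, optimal rates are given by the conformal geometry of the spectrum [4,9]. Azizian et al. [2] used this theory to obtain lower bounds and local rates for nonlinear games.

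These results suggest that, when the inequalities defining a class pass to derivatives, the linear theory determines the complexity exponent. In this paper, we show that this is false for variational-like inequalities. For kernels of condition number $\kappa>\sqrt2$, deterministic methods in infinite dimension need polynomially more evaluations for nonlinear operators than for affine ones. A separation between quadratic and general objectives is known under the Polyak–Łojasiewicz inequality [18], but that inequality is not inherited by the quadratic models at arbitrary points. Here every linearization of an admissible operator satisfies the same monotonicity and Lipschitz hypotheses, with a suitable kernel.

We also give a method with polynomial complexity for every fixed $\kappa$. It needs neither additivity nor a relation between the constants.

## 2. Formulation and Basic Results

Let $H$ be a real Hilbert space, $T:H\to H$, $\eta:H\times H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper. We seek $u\in\operatorname{dom}\varphi$ such that
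$$\langle Tu,\eta(v,u)\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all }v\in H.\tag{2.1}$$

ASSUMPTION 2.1. Let $\kappa\ge1$ and $\theta=\arcsin(1/\kappa)$.

(i) $\eta(u,v)=-\eta(v,u)$, $\ \langle\eta(u,v),u-v\rangle\ge\|u-v\|^2$ and $\|\eta(u,v)\|\le\kappa\|u-v\|$.

(ii) $T$ is $L$-Lipschitz and $\eta$-monotone, that is, $\langle Tu-Tv,\eta(u,v)\rangle\ge0$.

(iii) For $a\in H$ and $\rho>0$, some $w=P_\rho a\in\operatorname{dom}\varphi$ solves the auxiliary problem
$$\langle w-a,\eta(v,w)\rangle+\rho\varphi(v)-\rho\varphi(w)\ge0\quad\text{for all }v\in H.$$

In the unconstrained case $\varphi=0$, (iii) holds with $P_\rho=I$.

DEFINITION 2.1. A vector $y$ is a *residual* at $u$ if (2.1) holds with $Tu-y$ in place of $Tu$.

For $\varphi=0$ the only residual is $Tu$, as one sees by taking $v=u-Tu+y$.

LEMMA 2.1. *(a) Under Assumption 2.1, let $y,y'$ be residuals at $u,u'$. Then $d=u-u'$ and $e=y-y'$ satisfy*
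$$\langle d,e\rangle\ge-\cos\theta\,\|d\|\|e\|.\tag{2.2}$$
*(b) If all pairs $(d,e)=(u-v,Tu-Tv)$ satisfy (2.2), then $T$ is $\eta$-monotone for a kernel that satisfies (i) and is a fixed function of $(d,e)$.*

*Proof.* (a) Adding the two defining inequalities gives $\langle e,\eta(u,u')\rangle\ge0$. By (i), the angle between $d$ and $\eta(u,u')$ is at most $\pi/2-\theta$. Hence the angle between $d$ and $e$ is at most $\pi-\theta$.

(b) Take $d+\cos\theta\,\|d\|e/\|e\|$, omitting the second term if $e=0$. This vector has nonnegative inner product with $e$ and makes an angle at most $\pi/2-\theta$ with $d$. Rescale it to length $\kappa\|d\|$. ∎

Condition (2.2) is symmetric in $d$ and $e$, and it is equivalent to
$$\|d+te\|\ge t\sin\theta\,\|e\|\quad\text{for all }t\ge0.\tag{2.3}$$

Residuals control the following version of the merit function of [10]:
$$\Psi(u)=\sup_w\Big\{\langle Tu,\eta(u,w)\rangle+\varphi(u)-\varphi(w)-\tfrac12\|u-w\|^2\Big\}.$$
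Testing with $w=P_1(u-Tu)$ gives $\Psi(u)\ge\frac12\|u-w\|^2$, and every residual $y$ at $u$ gives $\Psi(u)\le\frac12\kappa^2\|y\|^2$. Thus $\Psi$ vanishes exactly at the solutions. For $\varphi=0$ it is comparable to $\|Tu\|^2$.

DEFINITION 2.2. Consider the problems satisfying Assumption 2.1 with $H=\ell^2$, $\varphi=0$, $L=1$ and a solution in the unit ball. Let $\operatorname{Comp}(\epsilon)$ be the least number of evaluations of $T$ and $\eta$ with which a deterministic method finds $u$ satisfying $\|Tu\|\le\epsilon$ in every such problem. Put
$$p(\kappa)=\limsup_{\epsilon\to0}\frac{\log\operatorname{Comp}(\epsilon)}{\log(1/\epsilon)}.$$
Define $p_{\rm aff}(\kappa)$ in the same way, with $T$ restricted to be affine.

THEOREM 2.1. *Let $r=\sin\frac{\pi+\theta}3\big/\sin\frac{\pi-\theta}3$. For every $\kappa\ge1$,*
$$p_{\rm aff}(\kappa)=\frac\pi{2\theta},\qquad p(\kappa)\le\frac{\log2}{\log r}<1.147\,p_{\rm aff}(\kappa).$$
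*In particular, $p(1)=p_{\rm aff}(1)=1$. For every $\kappa>\sqrt2$, however,*
$$p(\kappa)>p_{\rm aff}(\kappa).$$

The upper bounds are proved in Section 3, and the lower bounds in Sections 4 and 5.

## 3. Iterative Methods

In this section, we solve an auxiliary problem with a long step by solving two with a shorter step. Accuracy is measured by a relative error, in the spirit of Solodov and Svaiter [15]. Related compositions of methods for nonexpansive maps appear in Yoon and Grimmer [16].

Let $2\times2$ matrices act on $H\times H$, and write $F[z]=\langle Fz,z\rangle$. Put
$$\sigma=2\sin\frac\theta3,\quad h=1+\kappa\sigma,\quad\rho_k=\frac{\sigma r^k}L,\quad F_k=\frac1\sigma\begin{pmatrix}(1-\sigma^2)/\rho_k&1\\1&\rho_k\end{pmatrix}.$$
Then $\det F_k=-1$, and $F_k[(d,e)]\le0$ means that $\|d+\rho_ke\|\le\sigma\|d\|$.

ALGORITHM 3.1.

(a) Define $S_0(a,b)=(x,y)$ by
$$x=P_{\rho_0}\big(a+\rho_0(b-Ta)\big),\qquad y=b+Tx-Ta-(x-a)/\rho_0.$$

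(b) With $\Theta_k=I-(hF_k)^{-1}F_{k+1}$, define
$$S_{k+1}(c)=S_k\big(c+\Theta_k(S_k(c)-c)\big).$$

(c) Given $u_0$ and $k$, return $(u,y)=S_k(u_0,0)$.

THEOREM 3.1. *Let Assumption 2.1 hold and let $u^*$ solve (2.1). Algorithm 3.1 uses $2^k$ auxiliary problems and $2^{k+1}$ values of $T$. Its output $y$ is a residual at $u$, and*
$$\|y\|\le2\sigma^{-2}r^{-k}L\|u_0-u^*\|.$$

*Proof.* We show by induction that $S_k(c)$ consists of a point and a residual at that point, and that $F_k[S_k(c)-c]\le0$. For $k=0$ this follows from (iii) and $\rho_0L=\sigma$.

Put $X=hF_k$, $Y=F_{k+1}$ and $Q=X-Y$. Elementary trigonometry gives
$$\kappa\sigma=\frac2{3-\sigma^2},\qquad r+\frac1r-2=\frac{\sigma^2}{3-\sigma^2},$$
and hence
$$(h-r)\Big(h-\frac1r\Big)=\frac{(1-\sigma^2)(4-\sigma^2)}{(3-\sigma^2)^2}.$$
It follows that $Q$ has off-diagonal entries $\kappa$, and nonnegative diagonal entries with product $\kappa^2-1$. Thus $\det Q=-1$. By the arithmetic–geometric mean inequality, $Q[(d,e)]\ge0$ whenever (2.2) holds.

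Since $\det Y=\det Q=-1$ and $\det X=-h^2$, the adjugate formula gives
$$Q-QX^{-1}Q=(Y^{-1}+Q^{-1})^{-1}=h^{-2}X.$$
Let $z_1=S_k(c)-c$ and $z_2=S_{k+1}(c)-c$. Completing the square,
$$Y[z_2]+Q[z_2-z_1]=X[z_2-\Theta_kz_1]+h^{-2}X[z_1]\le0.$$
Lemma 2.1 gives $Y[z_2]\le0$, which completes the induction.

Let $R=\|u_0-u^*\|$. If $\kappa>1$, put $t=\rho_k/(1-\sigma^2)$. The inequality just proved becomes $\|u-u_0+ty\|\le\sigma t\|y\|$. Applying (2.3) to $(u-u^*,y)$, we obtain
$$R\ge(\sin\theta-\sigma)t\|y\|=\tfrac12\sigma\rho_k\|y\|.$$
If $\kappa=1$, the same bound follows from $\rho_k\|y\|^2\le2\langle u_0-u,y\rangle$ and $\langle u-u^*,y\rangle\ge0$. ∎

Hence $p(\kappa)\le\log2/\log r$. Convexity of the cotangent on $(0,\pi/2]$ gives $\log r\ge2\theta/(3\sqrt3)$, and $3\sqrt3\log2/\pi<1.147$.

The affine case follows the classical semi-iterative construction [4,9].

THEOREM 3.2. $p_{\rm aff}(\kappa)\le\pi/(2\theta)$.

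*Proof.* Write $Tu=A(u-u^*)$ with $\|A\|,\|u^*\|\le1$. By (2.3) and continuation from large $t$, we have $\|(A+t)^{-1}\|\le\kappa/t$ for $t>0$. Fix $0<\theta'<\theta$ and put $b=2\theta'/\pi$. Neumann series give $\|(A-\zeta)^{-1}\|\le C/|\zeta|$ on
$$\Omega=\{|\zeta|>2\}\cup\{|\arg(-\zeta)|<\theta'\}.$$

Map the unit disc conformally onto $\Omega\cup\{\infty\}$ by $g$, with $g(0)=\infty$ and $g(1)=0$. Then $g$ is real on the real axis. Reflection applied to $(-g)^{1/b}$ gives $|g(w)|\asymp|1-w|^b$ near $1$. Expand
$$(A-g(w))^{-1}=\sum_{k\ge1}w^kq_k(A).$$
The $q_k$ are real polynomials of degree less than $k$, independent of $A$. As $b<1$, Cauchy's formula gives $\|q_k(A)\|\le C$.

Take $w=1-3n^{-1}\log n$ and $t=-g(w)$. The point $u_t=-(A+t)^{-1}T0$ satisfies $\|Tu_t\|=t\|u_t\|\le(1+\kappa)t$. The first $n$ terms of the series approximate it within $Cn^{-2}$ and cost $n$ evaluations. The resulting residual is $O((n^{-1}\log n)^b)$. Let $\theta'\to\theta$. ∎

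## 4. A Nonlinear Operator with Finite Propagation

Throughout this section $\kappa>\sqrt2$, so that $\beta_0=2\theta/\pi<1/2$. We work in $L^2(\mathbb R)$, and $V_k$ is the subspace of functions vanishing on $(k,\infty)$.

The idea is as follows. A one-sided fractional integral preserves every $V_k$, but its order is tied to its phase, as in Bode's gain–phase relation. We lower the order slightly and restore the phase by a small term that does not preserve $V_k$. This term is cut off wherever the tail of the argument drops quickly. Sparse cuts are harmless, because the vectors that nearly violate (2.3) are spread over many wavelengths. Where cuts accumulate, a counter restores the original order. A change of the time variable then keeps the propagation length bounded.

### 4.1. Notation and construction

Put $\hat g(\zeta)=\int g(t)e^{-\zeta t}dt$. The Fourier multiplier $q(D)$ multiplies $e^{-\zeta t}$, $\zeta=i\omega$, by $q(\zeta)$. The multipliers $|\omega|$ and $i\operatorname{sgn}\omega$ are denoted by $|D|$ and $J$.

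For $z=(\tau,m)\in\mathbb R\times(0,\infty)$, let $dz=d\tau\,dm/m$ and
$$g_z(t)=\frac1mg\Big(\frac{t-\tau}m\Big),\qquad[v,g](z)=\langle v,g_z\rangle,\qquad\Delta(z,z')=\frac{m+m'+|\tau-\tau'|}{\min(m,m')}.$$
Norms of functions of $z$ are taken in $L^2(dz)$.

A *family* is a real Schwartz function $g$ with all moments zero, which may depend measurably on $z$ within a bounded subset of the Schwartz space. It is *one-sided* if it is supported in $[0,\infty)$. Two families satisfy the standard almost-diagonal estimate (see [6])
$$|\langle g_z,\tilde g_{z'}\rangle|\le C\Delta^{-5}/\max(m,m').\tag{4.1}$$
By Schur's test, the kernel $\Delta|\langle g_z,\tilde g_{z'}\rangle|$ is bounded on $L^2(dz)$.

Let $\hat\psi(\zeta)$ be a positive multiple of $\exp(-\zeta^{1/2}-\zeta^{-1/2})$. Then $\psi$ is a one-sided family. By Plancherel's theorem, $v\mapsto[v,\psi]$ is a multiple of an isometry. The resulting reproducing formula and (4.1) give $\|[v,g]\|\le C\|v\|$ for every family $g$.

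With $\check\psi(t)=\psi(-t)$, rotation of the contour gives a one-sided formula of the kind used by Rychkov [14]:
$$\int m^b[v,\psi](z)\,\check\psi_z\,dz=c(b)D^{-b}v,\qquad c(b)=\int_0^\infty x^{b-1}\hat\psi(x)^2dx>0.\tag{4.2}$$
Normalize $\psi$ so that $c(\beta_0)=1$.

Let $g_0$ be the real function, supported in $[0,\infty)$, with $\hat g_0=\zeta^{\beta_0-1}\hat\psi^2$. It does not vanish identically on $(0,1)$, since $\hat g_0(x)$ is not $O(e^{-x})$. Choose a real $\varrho\in C_c^\infty(0,1)$ with
$$\int\varrho g_0=-\tfrac12.\tag{4.3}$$

We fix a large $K$, put $\delta=1/\log K$, and then fix a small $\gamma>0$. Both choices depend only on $\theta$. Constants $C$ depend only on $\theta$ and the bounds of the families involved, while $C_K$ may also depend on $K$. We take $\gamma$ so small that $C_K\sqrt\gamma\le\delta$ for the finitely many $C_K$ below. Put
$$\beta=\beta_0+\gamma/2,\qquad\theta_1=\pi\beta/2=\theta+\pi\gamma/4,$$
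and let $\mathcal D$ be the domain of $D^{-\beta}$ with its graph norm. Two further parameters, $N\ge K$ and $\nu>0$, do not affect the constants.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$F(x)=\chi(\delta\log x),\qquad f_0(m)=F(1/m)F(K^2m/N),\qquad\Phi(x)=\frac x{1+x}-\frac x{K^3+x},$$
with $F(0)=1$. Thus $F=1$ on $[0,K]$ and $F=0$ on $[K^2,\infty)$. The function $f_0$ equals $1$ on $[1/K,N/K]$ and is supported in $[K^{-2},N]$. Moreover,
$$|xF'|\le C\delta,\quad|F'|\le\frac CK,\quad|x\Phi'|\le\Phi\le\min(1,x),\quad\int_0^\infty\Phi\,\frac{dx}x=3\log K.$$

Given $y\in L^2(ds)$, define its tail, depth and clock by
$$a(s)^2=\nu^2+\int_s^\infty y^2,\qquad u(s)=\log\frac{a(-\infty)}{a(s)},$$
$$w(s)=\exp\big(\gamma\delta\,u(s)1_{[0,N]}(s)\big),\qquad\tau(s)=\int_0^sw.$$
The map $(Uv)(\tau(s))=v(s)/\sqrt{w(s)}$ is unitary. We also regard $a$ and $u$ as functions of the new time, in which they are the tail and depth of $Uy$. In this time, put
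$$\mathcal N(\tau,m)=\iint_{t<t'\le\tau}\chi\big(u(t')-u(t)\big)\,\Phi\Big(\frac{t'-t}m\Big)\,du(t)\,du(t'),$$
$$f(z)=f_0(m)F(\mathcal N(z)),\qquad\mu(z)=N^{-\gamma}m^\beta\exp\Big(\gamma\int_m^\infty f(\tau,m')\frac{dm'}{m'}\Big),$$
$$(\mathcal CG)(\tau,m)=\int\frac1m\varrho\Big(\frac{\tau-t}m\Big)\chi\big(u(\tau)-u(t)\big)\,G(t,m)\,dt.$$
Finally, define
$$\mathcal Lv=\int\mu(z)\big([v,\psi]+\gamma f\,\mathcal C[v,\psi]\big)(z)\,\check\psi_z\,dz,\qquad B(y)=U^{-1}\mathcal LUy.\tag{4.4}$$
The integral is the limit of its truncations to bounded $m$. Both $U$ and $\mathcal L$ depend on $y$.

Let $\mathcal L_0$ be obtained from $\mathcal L$ by deleting the factor $\chi$ in $\mathcal C$. The integrands of $\mathcal L$ and $\mathcal L_0$ differ only on the *cut set*
$$Z=\{z:\ \mathcal N(z)<K^2,\ u(\tau)-u(\tau-m)\ge1\}.$$

### 4.2. Estimates for a fixed argument

LEMMA 4.1. *(a) With $\Delta=\Delta(z,z')$, we have $|f(z')-f(z)|\le C\delta\log\Delta$ and*
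$$\Big|\log\frac{\mu(z')}{\mu(z)}-(\beta-\gamma f(z))\log\frac{m'}m\Big|\le C\gamma\min(\log\Delta,\ \delta\log^2\Delta).$$
*In particular, $\mu(\cdot,m)$ varies by a factor at most $2$ on intervals of length $K^3m$.*

*(b) For $m\ge1$, $\ \mu(\tau,m)\ge\frac12m^{\beta-\gamma}e^{-\gamma\delta^2u(\tau)}$.*

*(c) If $I$ is an interval of length $K^3m$, then $\{\tau\in I:(\tau,m)\in Z\}$ has measure at most $CK^2m$.*

*Proof.* (a) Since $|m\partial_m\mathcal N|\le\mathcal N$, we have $|m\partial_mf|\le C\delta$. Also $m\partial_m\log\mu=\beta-\gamma f$.

For the measure $\chi\,du\,du$ in the definition of $\mathcal N$, the pairs $t<t'$ that straddle a given point have mass at most $4$. Integrating over that point shows that the pairs contained in $[\tau,\tau+m]$ contribute at most $4m/m'$ to $\mathcal N(\tau+m,m')$. The pairs straddling $\tau$ contribute at most $4$, and at most $12\log K$ after integration against $dm'/m'$. Hence, for $|\tau-\tau'|\le m$,
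$$|f(\tau,m)-f(\tau',m)|+\int_m^\infty|f(\tau,m')-f(\tau',m')|\frac{dm'}{m'}\le\frac{C\log K}K\le C\delta.$$
Now join $z$ to $z'$ by going up to height $m+m'+|\tau-\tau'|$, across, and down.

(b) The total mass of the pairs with $t'\le\tau$ is at most $2u(\tau)$. Since $1-F(x)\le x/K$,
$$\int(f_0-f)\frac{dm}m\le\frac{6\log K}Ku(\tau)\le\delta^2u(\tau).$$
With $f_0$ in place of $f$, the weight is at least $K^{-\gamma}m^{\beta-\gamma}$. This proves (b).

(c) Choose a maximal set $\tau_1<\dots<\tau_p$ in the given set with gaps at least $m$. The measure in question is at most $2pm$. The numbers $u_i=u(\tau_i)$ satisfy $u_{i+1}\ge u_i+1$.

Let $t(\xi)$ be an increasing generalized inverse of $u$ on $[\tau_1,\tau_p]$. Since $\Phi(x)\ge\frac18\min(1,x)$ for $x\le K^3$, for $p\ge2$ we have
$$K^2>\mathcal N(\tau_p,m)\ge\frac1{16}\int_{u_1}^{u_p-1}\min\Big(1,\frac{t(\xi+\frac12)-t(\xi)}m\Big)d\xi.$$
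Let $i+3<p$. Along each maximal progression of step $\frac12$ in $[u_i,u_{i+3})$, the increments $t(\xi+\frac12)-t(\xi)$ add up to at least $\tau_{i+2}-\tau_{i+1}\ge m$. The integral over that interval is therefore at least $\frac12$. Thus $p\le CK^2$. ∎

For $v\in\mathcal D$, the quantity $\|v\|_\mu=\|\mu[v,\psi]\|$ is finite.

LEMMA 4.2. *Let $v\in\mathcal D$.*

*(a) Let $\alpha$, possibly depending on $z$, vanish at infinity and satisfy $\int(1+|t|)^3|d\alpha(t)|\le1$. Then $\|\mu[v,\alpha]\|\le C\|v\|_\mu$.*

*(b) Let $g^1,g^2$ be families independent of $z$, and let $\sigma:[0,1]\to\mathbb R$ satisfy $|\sigma|\le C$ and $|\sigma'|\le C\gamma$. Put*
$$Av=\int\mu(z')\sigma(f(z'))\,[v,g^1](z')\,g^2_{z'}\,dz'.$$
*Let $A_z$ be the multiplier obtained by freezing the weight at $z$, that is, by replacing it with $\mu(z)\sigma(f(z))(m'/m)^{\beta-\gamma f(z)}$. For every family $g$,*
$$\big\|\langle(A-A_z)v,g_z\rangle\big\|\le C\gamma\delta\|v\|_\mu.$$

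*Proof.* (a) Fix $m,m'$ and consider
$$\Big(1+\frac{|\tau-\tau'|}{\max(m,m')}\Big)|\langle\alpha_z,\psi_{z'}\rangle|.$$
Its integrals in $\tau$ and in $\tau'$ are bounded. If $m'<m$, integration by parts against the Schwartz primitive of $\psi$ improves the second bound to $Cm'/m$. By Schur's test, this kernel has norm at most $C\min(1,\sqrt{m'/m})$ on $L^2(d\tau)$.

Expand $v$ in the functions $\psi_{z'}$ and use $\mu(z)/\mu(z')\le(m/m')^\beta\Delta^{C\gamma}$. The assertion follows because $x^\beta\max(x,1/x)^{C\gamma}\min(1,x^{-1/2})$ is integrable against $dx/x$. Here we use $0<\beta_0<1/2$.

(b) By Lemma 4.1(a), the two weights differ by at most $C\gamma\delta\,\Delta\,\mu(z')$. Apply (4.1), and then (a) to $g^1$. ∎

LEMMA 4.3. *There is a self-adjoint operator $M$ with domain $\mathcal D$, commuting with $J$, such that*
$$\|v\|_\mu\le C\|Mv\|,\qquad\|\mathcal L_0^*v-e^{\theta_1J}Mv\|\le C\gamma\delta\|Mv\|.\tag{4.5}$$
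*If $\lambda>0$, $\|v\|\le C$ and $\|Mv-\lambda v\|\le C\sqrt\gamma\,\lambda$, then, with another constant $C$,*
$$\|1_Z\,\mu[v,\check\psi]\|\le C\delta\lambda.\tag{4.6}$$

*Proof.* Write $f=f(z)$ and $b=\beta-\gamma f$. For $\omega>0$, the frozen multiplier of $\mathcal L_0$ is
$$\mu(z)(im\omega)^{-b}\big(c(b)+\gamma fe(b)\big),\qquad e(b)=\int_0^{i\infty}\zeta^{b-1}\hat\psi(\zeta)^2\hat\varrho(-\zeta)\,d\zeta.$$
Fourier inversion and (4.3) give $\operatorname{Im}e(\beta_0)=\pi\int\varrho g_0=-\pi/2$. The argument of the multiplier is therefore
$$-\frac\pi2(\beta-\gamma f)-\frac\pi2\gamma f+O(\gamma^2)=-\theta_1+O(\gamma^2).$$

Put $c_1(b)=\int_0^\infty x^{b-1}|\hat\psi(ix)|^2dx$ and $\sigma(f)=|c(b)+\gamma fe(b)|/c_1(b)$. Define
$$Mv=\frac12\int\mu\,\sigma(f)\big([v,\psi]\,\psi_z+[v,J\psi]\,J\psi_z\big)\,dz.$$
This operator commutes with $J$. It differs from a positive multiple of $|D|^{-\beta}$ by a bounded symmetric operator, so it is self-adjoint on $\mathcal D$. Its frozen multiplier is the modulus of that of $\mathcal L_0$, and equals $(1+O(\gamma))\mu(z)|m\omega|^{-b}$. By Lemma 4.2, for every family $g$,
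$$\big\|[Mv,g]-\mu[v,|D|^{-\beta_0}g]\big\|\le C\gamma\|v\|_\mu.\tag{4.7}$$
Taking $g=|D|^{\beta_0}\psi$ proves the first part of (4.5).

Both $\mathcal L_0^*$ and $e^{\theta_1J}M$ are sums of operators covered by Lemma 4.2(b). Their frozen multipliers agree up to a factor $1+O(\gamma^2)$, constant on each half-line. Lemma 4.2 with $g=\psi$ proves the second part.

For (4.6), put $q=\mu/\lambda$. The hypotheses give $\|v\|_\mu\le C\lambda$. By (4.7),
$$\big\|[v,(q|D|^{-\beta_0}-1)g]\big\|\le C_K\sqrt\gamma\le\delta\tag{4.8}$$
for the families used below, whose bounds depend only on $K$ and $\theta$. We estimate $q[v,\check\psi]$ on three regions.

On $\{q<\delta\}$ its norm is at most $C\delta$.

On $\{q>1/\delta\}$, use (4.8) with $g=|D|^{\beta_0}\check\psi$. There $|[v,g]|\le\delta q|[v,g]|$, so Lemma 4.2(a) again gives the bound $C\delta$.

On the remaining region, put $\omega_0=q(z)^{1/\beta_0}$. Choose a multiple $l\in[K^3/2,K^3]$ of $2\pi/\omega_0$, and let
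$$\xi(t)=\frac2l\cos(\omega_0t)1_{[0,l]}(t).$$
Since $\hat\xi(\pm i\omega_0)=1$, division of Fourier transforms gives
$$\check\psi-\xi*\check\psi=(q|D|^{-\beta_0}-1)g$$
for a family $g$ with bounds $C_K$. By (4.8), this part contributes at most $C_K\sqrt\gamma/\delta\le\delta$. For the other part, Lemma 4.1(a) and the Cauchy–Schwarz inequality give
$$|q[v,\xi*\check\psi]|^2(\tau,m)\le\frac C{K^3m}\int_\tau^{\tau+K^3m}|q[v,\check\psi]|^2(t,m)\,dt.$$
By Lemma 4.1(c), the integral of the right side over $Z$ is at most $C/K\le C\delta^2$. ∎

### 4.3. The derivative and the angle condition

LEMMA 4.4. *We have $U\mathcal D=\mathcal D$ and*
$$B(y)=N^{-\gamma}c(\beta)D^{-\beta}y+R(y,\nu)y,\tag{4.9}$$
*where $R$ is a $C^1$ map from $L^2\times(0,\infty)$ to the bounded operators. Let $\dot B$ be the derivative at $(y,\nu)$ in the direction $(d,\dot\nu)$, where $y,d\in\mathcal D$, and put $E=\|d\|+|\dot\nu|$. For $v\in\mathcal D$,*
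$$|\langle U\dot B,v\rangle-\langle Ud,\mathcal L_0^*v\rangle|\le C\gamma E\big(\delta\|v\|_\mu+\|1_Z\,\mu[v,\check\psi]\|\big).\tag{4.10}$$

*Proof. Step 1: smoothness.* In this step only, constants may depend on $N$ and, locally uniformly, on $(y,\nu)$.

In the variable $s$, the functions $u$, $\log w$, $\mathcal N$, $f$ and $m^{-\beta}\mu$ depend smoothly on $(y,\nu)$ in the supremum norm, and $u'$ does so in $L^1$. A convolution kernel $k(t-\tau)$ becomes
$$k\big(\tau(s')-\tau(s)\big)\sqrt{w(s)w(s')}.\tag{4.11}$$
By Schur's test, the part of $U^{-1}\mathcal LU$ at scale $m$ and its first two derivatives have norm $O(m^\beta)$.

For $m>N$ this part is $N^{-\gamma}m^\beta U^{-1}\hat\psi(mD)^2U$. Now $\tau(s)-s$ is bounded and $w-1$ is supported in $[0,N]$. Replacing $\tau(s)$ by $s$ in (4.11) costs $O(m^{-1})$ in operator norm. Deleting the square root costs $O(m^{-1/2})$, by a Hilbert–Schmidt estimate. The first two derivatives obey the same bounds. Since $\beta<1/2$, integration in $m$ gives (4.9) and justifies differentiation under the integral. The same argument with $f=0$ gives $U\mathcal D=\mathcal D$.

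*Step 2: a majorant.* Dots denote derivatives at fixed $s$ and $m$. Put $a_0=a(-\infty)$, $I_j=\{j\le u<j+1\}$ and $d_j=\|1_{I_j}d\|$. Add $|\dot\nu|$ to $d_j$ for $j=\lfloor\log(a_0/\nu)\rfloor$.

We have $\|1_{I_j}y\|\le a_0e^{-j}$. On $I_j$, we have $a\asymp a_0e^{-j}$ and $|a\dot a|\le a_0\sum_{i\ge j}e^{-i}d_i$. Since $u'=y^2/(2a^2)$,
$$\int_{I_j}|d\dot u|\le\frac{Ce^j}{a_0}\sum_{i\ge j}e^{-(i-j)}d_i.$$
On $I_j$ define $\Gamma=Ca_0^{-1}e^j\sum_ie^{-|i-j|/2}d_i$. From one block to the next, $\Gamma$ grows by a factor between $e^{1/2}$ and $e^{3/2}$. Hence
$$\int_{-\infty}^s|d\dot u|\le\Gamma(s),\qquad\int_{-\infty}^s\Gamma\,du\le C\Gamma(s),\qquad\|\Gamma y\|\le CE,$$
and $\Gamma(\tau)\le C\Gamma(t)$ whenever $u(\tau)\le u(t)+2$.

Write $\tilde y=Uy$ and $Y=[\tilde y,\psi]$. A one-sided family $g$ satisfies $\|1_{\tau>k}[\tilde y,g]\|\le C\|1_{t>k}\tilde y\|$ for every $k$. As $\Gamma$ is nondecreasing, it follows that
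$$\|\Gamma[\tilde y,g]\|+\|\Gamma\,\mathcal CY\|\le CE.\tag{4.12}$$

Let $h=\dot w/w$. Its supremum and total variation up to time $\tau$ are at most $C\gamma\delta\,\Gamma(\tau)$. Differentiate each factor in $\mathcal N$ and use $|x\Phi'|\le\Phi$. This bounds $|\dot{\mathcal N}(\tau,m)|$ by the integral of $\Phi((t'-t)/m)$ against a measure that is independent of $m$ and has mass at most $C\Gamma(\tau)$. Consequently,
$$|\dot f|\le C\delta\Gamma,\qquad|\dot\mu/\mu|\le C\gamma\frac{\log K}K\Gamma\le C\gamma\delta\,\Gamma.\tag{4.13}$$

*Step 3: the product rule.* A term $\int\mu G\check\psi_z\,dz$ pairs with $v$ to give $\int G\mu[v,\check\psi]\,dz$. It satisfies the bound in (4.10) if $\|G\|\le C\gamma\delta E$, or if $\|G\|\le C\gamma E$ and $G$ is supported in $Z$.

Differentiating the last factor $y$ in (4.4) gives $\mathcal LUd$, which differs from $\mathcal L_0Ud$ by a term of the second kind. Differentiating $\chi$ in $\mathcal C$ also gives a term of the second kind, by (4.12). Differentiating $\mu$ and $f$ gives terms of the first kind, by (4.12) and (4.13).

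It remains to differentiate the clock in the three convolutions. In the new time, the derivative of (4.11) is the kernel
$$\tfrac12\big(h(\tau)+h(t)\big)k(t-\tau)+k'(t-\tau)\int_\tau^th.\tag{4.14}$$

In $\mathcal C$, this kernel, multiplied by $\chi$, is at most $C\gamma\delta\,\Gamma(t)m^{-1}1_{[0,m]}(\tau-t)$. It gives a term of the first kind.

For $\check\psi_z$, only times $t\le\tau$ occur. Thus (4.14) equals $C\gamma\delta\,\Gamma(\tau)\alpha_z(t)$, with $\alpha$ as in Lemma 4.2(a). By that lemma and (4.12), its contribution is at most $C\gamma\delta E\|v\|_\mu$.

For $\psi_z$, write $\int_\tau^th=(t-\tau)h(\tau)+\int_{(\tau,t)}(t-x)\,dh(x)$. The variation of $Y$ becomes
$$\tfrac12hY+\tfrac12[h\tilde y,\psi]+h[\tilde y,t\psi']+G.$$
The first three terms have norm at most $C\gamma\delta E$. To bound $G$, put
$$H_m(t)=\int_{x<t}\frac{(t-x)/m}{(1+(t-x)/m)^2}\,|dh(x)|.$$
Then $|G(z)|\le\langle H_m|\tilde y|,((1+t)^2|\psi'|)_z\rangle$. Minkowski's inequality gives $\int H_m(t)^2\,dm/m\le C(\gamma\delta\,\Gamma(t))^2$. Young's inequality now gives $\|G\|\le C\gamma\delta\|\Gamma y\|$. Thus all four terms are of the first kind. ∎

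THEOREM 4.1. *For every $\Lambda>0$, the map $\Lambda I-B:\mathcal D\to L^2$ is bijective, and its inverse is $\kappa/\Lambda$-Lipschitz in $L^2$. The operators $T_\nu=(I-B)^{-1}$ have increments satisfying (2.2), and*
$$\|T_\nu x-T_{\nu'}x\|\le C|\nu-\nu'|.\tag{4.15}$$

*Proof.* We first show that
$$\|\Lambda d-B'(y)d\|\ge\Lambda\sin\theta\,\|d\|.\tag{4.16}$$
Let $\|d\|=1$. By the spectral theorem, some $v\in\mathcal D$ solves $(\Lambda-e^{\theta_1J}M)v=\Lambda Ud$. With $\lambda=\Lambda\cos\theta_1$,
$$\Lambda^2=\|Mv-\lambda v\|^2+\Lambda^2\sin^2\theta_1\|v\|^2.\tag{4.17}$$
In particular, $\|v\|\le1/\sin\theta_1$ and $\|Mv\|\le C\Lambda$. By (4.5) and (4.10),
$$\langle U(\Lambda d-B'(y)d),v\rangle\ge\Lambda-C\gamma\delta\Lambda-C\gamma\|1_Z\,\mu[v,\check\psi]\|\ge(1-C\gamma)\Lambda.\tag{4.18}$$

Suppose that (4.16) fails. Then $\|v\|\sin\theta\ge1-C\gamma$, and (4.17) gives $\|Mv-\lambda v\|\le C\sqrt\gamma\,\lambda$. We may therefore insert (4.6) in (4.18), obtaining
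$$1-C\gamma\delta\le\|v\|\sin\theta\le\frac{\sin\theta}{\sin(\theta+\pi\gamma/4)}.$$
This is impossible for small $\delta$, so (4.16) holds.

By (4.9), $\Lambda-B'(y)$ is invertible for large $\Lambda$. By (4.16) and continuation, it is invertible for every $\Lambda>0$. Thus $\Lambda I-B$ is a local diffeomorphism.

A local homeomorphism between Banach spaces that lifts all line segments is a homeomorphism [13]. A partial lift of a segment is Lipschitz in $L^2$ by (4.16), so it has a limit in $L^2$. By (4.9) it also converges in $\mathcal D$, and can be continued. This proves bijectivity, and (4.16) gives the Lipschitz constant.

If $e=T_\nu x-T_\nu x'$, the case $\Lambda=1+t$ gives $\|x-x'+te\|\ge(1+t)\sin\theta\|e\|$. This implies (2.3).

Finally, $d=\partial_\nu T_\nu x$ exists by the implicit function theorem. It satisfies $d=\dot B$ for the direction $(d,1)$. If $d\ne0$, test this equation with the vector $v$ associated with $\Lambda=1$ and $d/\|d\|$. Then (4.5) and (4.10) give $\|d\|\le C\gamma(\|d\|+1)$, which proves (4.15). ∎

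### 4.4. Propagation

By (4.15), $T_\nu$ converges uniformly as $\nu\to0$. The limit $T_0$ is $\kappa$-Lipschitz and its increments satisfy (2.2).

THEOREM 4.2. *There is $\ell\ge1$, depending only on $\theta$, such that $T_0V_k\subset V_{k+\ell}$ for $0\le k\le N-\ell$.*

*Proof.* Let $x\in V_k$, $y=T_\nu x$, $\tilde y=Uy$ and $Y=[\tilde y,\psi]$. Fix $\tau_0\ge\tau(k)$. On $(\tau_0,\infty)$ we have $\tilde y=\mathcal L\tilde y$.

All norms in $z$ in this proof are restricted to $\tau\ge\tau_0$. Because of the cutoff in $\mathcal C$, both $Y$ and $\mathcal CY$ then depend only on the part of $\tilde y$ where $u\ge u(\tau_0)-2$. Hence
$$\|Y\|+\|\mathcal CY\|\le Ca(\tau_0).$$

Pair the equation with $g_z/\mu(z)$, where $g$ is a one-sided family. Only points $z'$ with $\tau'\ge\tau_0$ contribute to (4.4). Also $|\mu(z')/\mu(z)-(m'/m)^{\beta_0}|\le C\gamma\Delta$. By (4.1) and (4.2),
$$\big\|[\tilde y,g^\sharp-\mu^{-1}g]\big\|\le C\gamma\,a(\tau_0),\qquad\text{where }\widehat{g^\sharp}=\zeta^{-\beta_0}\hat g.\tag{4.19}$$

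Taking $g=\psi$ shows that $Y$ has norm at most $C\delta a(\tau_0)$ on $\{\mu<\delta\}$. Taking $g^\sharp=\psi$ gives the same bound on $\{\mu>1/\delta\}$.

Where $\delta/2\le\mu\le2/\delta$, put $\zeta_0=\mu(z)^{1/\beta_0}$ and take
$$\hat g(\zeta)=\frac{e^{-K^3\zeta}-e^{-K^3\zeta_0}}{\zeta^{-\beta_0}-\zeta_0^{-\beta_0}}\,\hat\psi(\zeta).$$
The only zero of the denominator in the right half-plane is cancelled by the numerator. By the Paley–Wiener theorem, $g$ is a one-sided family, with bounds $C_K$. On this region, (4.19) says that
$$Y(\tau+K^3m,m)-e^{-K^3\zeta_0}Y(\tau,m)$$
has norm at most $C_K\gamma a(\tau_0)$. Moreover, $e^{-K^3\zeta_0}\le\delta$.

Using Lemma 4.1(a), we conclude that $Y$ has norm at most $C\delta a(\tau_0)$ outside the set
$$\{\delta\le\mu\le1/\delta,\ \ \tau_0\le\tau<\tau_0+K^3m\}.$$
On that set $\mu(\tau_0,m)\le2/\delta$. By Lemma 4.1(b), the set lies to the left of
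$$\tau_1=\tau_0+C_Ke^{\gamma\delta u(\tau_0)/2}.$$
Formula (4.2) with $b=0$ recovers $\tilde y$ on $(\tau_1,\infty)$ from the values of $Y$ with $\tau\ge\tau_1$. Therefore
$$\|1_{t>\tau_1}\tilde y\|\le C\delta a(\tau_0)\le a(\tau_0)/4.$$

If $a(\tau_0)\ge4\nu$, this gives $u(\tau_1)\ge u(\tau_0)+1$. Within $0\le s\le N$, the interval $[\tau_0,\tau_1]$ has $s$-length at most $C_Ke^{-\gamma\delta u(\tau_0)/2}$. Iterating from $\tau(k)$, we reach $a<4\nu$ within the $s$-distance
$$\ell=C_K\sum_{j\ge0}e^{-\gamma\delta j/2}.$$
Thus $\|1_{s>k+\ell}T_\nu x\|\le4\nu$. Let $\nu\to0$. ∎

## 5. Lower Bounds for the Merit Function

In this section, we turn finite propagation into a lower bound by the resisting oracle technique of Nemirovsky and Yudin [8]. A *round* consists of finitely many simultaneous evaluations of $T$ and $\eta$.

LEMMA 5.1. *Let $W_0\subset\dots\subset W_n$ be closed subspaces of $L^2$, with $\dim W_0=\infty$. Let $T_0$ be $\kappa$-Lipschitz, with increments satisfying (2.2) and with $T_0W_j\subset W_{j+1}$ for $j<n$. Suppose that $T_0x^*+\lambda x^*=y_0\in W_0$, where $0<\lambda\le1$ and $x^*\ne0$. Then every deterministic method using $n$ rounds has residual at least*
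$$\frac{\lambda}{\kappa(\kappa+1)}\,\frac{\operatorname{dist}(x^*,W_n)}{\|x^*\|}$$
*on some problem of Definition 2.2. This problem is affine if $T_0$ is linear.*

*Proof.* The operator $T=T_0+\lambda I-y_0$ maps $W_j$ into $W_{j+1}$, and its increments satisfy (2.2). By (2.3), $\|Tx\|\ge(\lambda/\kappa)\|x-x^*\|$. Rescale the argument by $\|x^*\|$ and the value by $(\kappa+1)\|x^*\|$, and use the kernel of Lemma 2.1(b). A value of this kernel is determined by two values of $T$.

We build an isometry $O:L^2\to\ell^2$ while the method runs on $OTO^{-1}$. After $j$ rounds, $O$ is defined on a finite-dimensional subspace of $W_j$. For each new query, assign its component orthogonal to the current range to a new orthogonal direction in $W_0$. The queries then belong to $OW_j$. Extend $O$ isometrically to the corresponding values of $T$, which lie in $W_{j+1}$.

Treat the output as one more query point, and extend $O$ to a unitary map. The output belongs to $OW_n$, which gives the bound. ∎

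THEOREM 5.1. *For every $\kappa\ge1$ there is $c>0$ such that, for all large $n$, every deterministic method using $n$ rounds has residual at least $cn^{-2\theta/\pi}$ on some affine problem of Definition 2.2.*

*Proof.* Let $\beta_0=2\theta/\pi$ and $T_0=(I-D^{-\beta_0})^{-1}$. On the imaginary axis, $|\Lambda-\zeta^{-\beta_0}|\ge\Lambda\sin\theta$ for all $\Lambda>0$. Hence $T_0$ is $\kappa$-Lipschitz and satisfies (2.3).

Multipliers that are bounded and analytic in the right half-plane preserve $V_0$. Let $\Sigma=(I+D)(I-D)^{-1}$, which is unitary. Both $\Sigma^{-1}$ and $\Sigma^{-1}T_0$ are such multipliers. Thus the spaces $W_j=\Sigma^jV_0$ increase, and $T_0W_j\subset W_{j+1}$.

Take the mean-zero function $y=n^{-1/2}(e^{-t/n}1_{t>0}-1_{[-n,0]})$, and let $x^*=y-D^{-\beta_0}y$. By scaling, $\|x^*\|\le Cn^{\beta_0}$. On $t>0$ we have $x^*=(1-n^{\beta_0})y$. So $T_0x^*+\lambda x^*\in V_0$ for $\lambda=1/(n^{\beta_0}-1)$. Finally,
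$$\operatorname{dist}(x^*,W_n)=\|1_{t>0}\Sigma^{-n}x^*\|=\Big(\frac{n-1}{n+1}\Big)^n\|1_{t>0}x^*\|\ge cn^{\beta_0}.$$
Apply Lemma 5.1. ∎

THEOREM 5.2. *For every $\kappa>\sqrt2$ there are $\gamma,c>0$ with the following property. For all large $n$ and every deterministic method using $n$ rounds, some problem of Definition 2.2 makes the output $x$ satisfy*
$$\sqrt{2\Psi(x)}\ \ge\ \|Tx\|\ \ge\ c\,n^{-(2\theta/\pi-\gamma/2)}.$$

*Proof.* Use the construction of Section 4 with $N=2\ell n$, and put $W_j=V_{j\ell}$. Let
$$\tilde y(t)=N^{-1/2}e^{-t/N}1_{t\ge-N},$$
which belongs to $\mathcal D$ because $\beta<1/2$. Its depth $u$ determines a clock: take $s(0)=0$, with $ds/d\tau=e^{-\gamma\delta u}$ while $0\le s\le N$ and $ds/d\tau=1$ otherwise. This is the clock of $y_\nu=U^{-1}\tilde y$. Therefore
$$x_\nu=U^{-1}(\tilde y-\mathcal L\tilde y)\quad\text{satisfies}\quad T_\nu x_\nu=y_\nu.$$

Let $\mathcal L^\circ$ be the translation-invariant operator obtained from $\mathcal L_0$ by putting $f=f_0$, and let $\mu_0$ be its weight. Since $f_0$ vanishes for $m>N$, we have $\mathcal L^\circ\tilde y=\Lambda\tilde y$ on $t>0$, where
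$$\Lambda=\int_0^\infty\mu_0(m)\,\hat\psi(m/N)^2\big(1+\gamma f_0(m)\hat\varrho(-m/N)\big)\frac{dm}m.$$
The inequalities
$$N^{-\gamma}m^\beta\le\mu\le\mu_0\le N^{-\gamma}m^\beta\max(1,N/m)^\gamma$$
and scaling give $\Lambda\asymp N^{\beta-\gamma}$ and $\|\mathcal L^\circ\tilde y\|\le C\Lambda$.

For $\tilde y$ we have $du\le d\tau/N$, so no cut acts at scales $m\le N$. Also $\mathcal N\le2u\le K$ for $\tau\le(K/2-1)N$. The integrands of $\mathcal L\tilde y$ and $\mathcal L^\circ\tilde y$ thus differ only where $m\le N$ and $\tau>(K/2-1)N$. There they involve only the values of $\tilde y$ beyond $(K/2-2)N$. Hence
$$\|(\mathcal L-\mathcal L^\circ)\tilde y\|\le C\Lambda e^{-K/2}.$$

Put $\lambda=1/(\Lambda-1)$ and $y_0=\tilde y+\lambda(\tilde y-\mathcal L^\circ\tilde y)$. Then $y_0\in V_0$, $Uy_0=y_0$, and $y_0$ is independent of $\nu$. Moreover,
$$\|T_\nu x_\nu+\lambda x_\nu-y_0\|\le C\lambda\Lambda e^{-K/2}.$$

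With $y=T_\nu x$, the equation $T_\nu x+\lambda x=y_0$ becomes $\Lambda y-B(y)=y_0/\lambda$. By Theorem 4.1 it has a solution $x_\nu^*$. By (2.3),
$$\|x_\nu^*-x_\nu\|\le C\Lambda e^{-K/2}.$$
By (2.3) and (4.15), $x_\nu^*$ converges as $\nu\to0$ to a point $x^*$ with $T_0x^*+\lambda x^*=y_0$. Clearly $\|x^*\|\le C\Lambda$.

For $\tau\le N$ we have $u\le2$ and $w\le2$, so $\tau(N/2)\le N$. Since $W_n=V_{N/2}$ and $K$ is large,
$$\operatorname{dist}(x^*,W_n)\ge(\Lambda-1)\|1_{t>N}\tilde y\|-C\Lambda e^{-K/2}\ge c\Lambda.$$
Theorem 4.2 and Lemma 5.1 now give a residual at least $cN^{-(\beta-\gamma)}$. Here $\beta-\gamma=2\theta/\pi-\gamma/2$, and $N/n=2\ell$ depends only on $\theta$. ∎

Theorems 3.1, 3.2, 5.1 and 5.2 together prove Theorem 2.1.

REMARK 5.1. The lower bound counts rounds, so the separation persists under unlimited finite parallelism. The value of $\gamma$ given by the proof is very small, and we do not determine $p(\kappa)$ for any $\kappa>1$. The restriction $\kappa>\sqrt2$ enters through $\beta_0<1/2$, most importantly in Lemma 4.2(a). The separation for $1<\kappa\le\sqrt2$, and its extension to randomized methods, are left open.
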